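# Memory Growth of Strategies for Total Payoff in Countable MDPs with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countable Markov decision processes (MDPs) with bounded rewards, and the objective that the lim inf of the total reward is non-negative. Mayr and Munday showed that a step counter together with a reward counter suffices. For integer rewards, the reward counter takes $O(n)$ values at time $n$. We determine, up to a factor $n^{o(1)}$, how far this number can be reduced when the step counter is kept.

For $\varepsilon$-optimal strategies, $O(\sqrt n\log^6 n)$ memory modes suffice, even for bounded real rewards, and $O(n^\gamma)$ modes do not suffice for any $\gamma<1/2$. For almost surely winning strategies, $o(n/\log^5 n)$ modes do not suffice. Both lower bounds hold against randomized strategies, in binary branching MDPs with rewards in $\{-1,0,1\}$.

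## 1 Introduction

**Background.** In an MDP, some states are resolved by chance and the others by a controller, who wants to maximize the probability of an objective. When there are infinitely many states, even nearly optimal control can require infinite memory. Results on strategy complexity describe what this memory has to store.

**Total payoff and memory growth.** Let $X_n$ be the sum of the first $n$ transition rewards. The total payoff objective asks that $\liminf_n X_n\ge 0$. Mayr and Munday [6, 7] proved that it is enough to know the current state, the time $n$ (a *step counter*) and the number $X_n$ (a *reward counter*). They also proved that a step counter plus finite memory is not enough. Both statements hold for $\varepsilon$-optimal strategies, and for optimal strategies where these exist.

These bounds match among the strategy classes considered there, but quantitatively they are far apart. For bounded integer rewards, a reward counter has linearly many values at time $n$. For bounded real rewards it can have exponentially or infinitely many. The number of memory modes forced by the counterexample of [6] grows no faster than the iterated logarithm of $n$. We ask how much of the reward counter is needed.

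**Our contribution.** We give the controller a step counter for free, and count the additional memory modes available at time $n$. For bounded integer rewards we find the exact growth exponent. It is $1/2$ for $\varepsilon$-optimal strategies, and $1$ for almost surely winning strategies.

| | Sufficient | Not sufficient |
|---|---|---|
| $\varepsilon$-optimal | $O(\sqrt n\log^6 n)$, Theorem 12 | $O(n^\gamma)$ with $\gamma<1/2$, Theorem 6 |
| almost surely winning | $O(n)$, by [6] | $o(n/\log^5 n)$, Theorem 8 |
| optimal | $O(n)$, by [6] | $o(n)$, Proposition 9 |

*Table 1: Memory modes at time $n$, in addition to a step counter, for total payoff with bounded integer rewards. The last two rows assume that such a strategy exists. The upper bounds use deterministic strategies, and the lower bounds allow randomization. Theorem 12 also covers bounded real rewards. The last row is an easy observation.*

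So the upper bound of [6] can be improved quadratically for $\varepsilon$-optimal play, and by no further power of $n$. For almost sure winning it can be improved by at most a polylogarithmic factor. The two notions, which need the same kinds of counters, need different amounts of memory.

The difference comes from rounding. An $\varepsilon$-optimal strategy can round its counter at random, so that the errors mostly cancel. The difficulty is that the value can be a very irregular function of the counter. We construct a rounding that is unbiased and whose variance is paid for by a gain in expected value, up to a small error.

An almost surely winning strategy may be unable to risk a substantial overestimate of its total reward. We exhibit a random reward stream on which every small counter that never overestimates is likely to fall far behind.

**Related work.** Our counterexamples use an idea of [6]: the controller must reproduce a random quantity, and errors in the two directions are punished in different ways. There the quantity is a single random choice. Here it is the sum of a long stream. Bose et al. [2] show that a step counter plus finite memory is also insufficient for lim inf total payoff in deterministic two-player games. Hansen, Ibsen-Jensen and Neyman [5] count the modes used in the first $n$ steps, as we do, for mean payoff in finite stochastic games.

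Randomized counters go back to Morris [9]. Meka and Zuckerman [8] and Gopalan, Klivans and Meka [4] shrink branching programs by merging partial sums with nearly equal success probabilities. The losses of this method add up over the steps, so it gives bounds that are at least linear in the horizon. Our rounding also uses the classical quadratic accuracy of polygonal approximations to concave functions; see, e.g., [10].

Braverman, Garg and Woodruff [3] proved that accurately estimating a sum of $n$ fair signs needs $n^{\Omega(1)}$ modes. Lemma 5 follows their approach of comparing variance with information at many time scales, and obtains the exponent $1/2$. Wang [11] proved a linear lower bound for deterministic approximate counting on worst-case inputs. We need a bound that holds with constant probability, for a fixed Markov chain whose state the counter can see (Lemma 7). From [1, 11] we borrow the labeling of a memory configuration by the least sum that reaches it.

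## 2 Preliminaries

**Markov decision processes.** An MDP has a countable set of states, each either *controlled* or *random*, and an initial state $s_0$. Every state has an outgoing transition, and every transition $s\to s'$ has a real reward $r(s,s')$. A random state carries a distribution over its outgoing transitions. At a controlled state, a *strategy* chooses such a distribution as a function of the partial run.

We write $\mathcal P_{s,\sigma}$ for the probability measure on runs from $s$ under the strategy $\sigma$, and $\mathcal E$ for expectation. Indices are dropped when they are clear. The state after $n$ steps is $s_n$, and the sum of the first $n$ rewards is $X_n$.

We call an MDP *elementary* if it is acyclic, every state has at most two outgoing transitions, all rewards are in $\{-1,0,1\}$, and all paths from $s_0$ to a given state have the same length.

**The objective.** Let $\mathit{TP}=\{\liminf_n X_n\ge0\}$ and $\mathrm{val}=\sup_\sigma\mathcal P_{s_0,\sigma}(\mathit{TP})$. A strategy is *$\varepsilon$-optimal* if it attains at least $\mathrm{val}-\varepsilon$ from $s_0$. It is *optimal* if it attains $\mathrm{val}$, and *almost surely winning* if it attains $1$. A *dip* is a time $n$ with $X_n<0$. With integer rewards, a run satisfies $\mathit{TP}$ exactly if it has finitely many dips.

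**Strategy classes.** A *$w$-Markov strategy* holds a mode $m_n\in\{1,\dots,w(n)\}$ after $n$ steps. Its choice at a controlled state depends only on $(n,s_n,m_n)$. The next mode depends only on $n$, $m_n$ and the transition taken. In particular, a mode may have different meanings at different times and states.

Choices and updates may be randomized. We realize the randomization by independent *seeds*, one for each step. Fixing all seeds gives a deterministic $w$-Markov strategy.

**Theorem 1** ([6, Section 5]; see also [7, Table 1]). *In every countable MDP with real rewards and for every $\varepsilon>0$, there is a deterministic $\varepsilon$-optimal strategy for $\mathit{TP}$ whose choices depend only on $(n,s_n,X_n)$. If an optimal strategy exists, then one of this form exists.*

For integer rewards of absolute value at most $B$, these strategies are $(2Bn+1)$-Markov.

**Remark 2.** Our examples use parallel transitions. To remove them, subdivide every transition by a fresh state and give its second half reward $0$. A $w$-Markov strategy in the subdivided MDP induces a strategy with $w(2n)$ modes in the original one. Hence none of our lower bounds is affected.

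## 3 When are few memory modes not sufficient?

Both main counterexamples are chains of gadgets. In each gadget the controller watches a stream of rewards and then has to name its sum.

### 3.1 The gadgets

A *source* of length $L$ is a finite acyclic Markov chain with one entry and one exit, in which all paths from entry to exit have length $L$ and all rewards are $\pm1$. The path is determined by independent signs $\xi_i\in\{-1,1\}$, drawn at distinct fixed steps. Its total reward has the form $Y=\sum_i a_i\xi_i$ with fixed weights $a_i$. A source comes with a *spread* $\Lambda\le L$ such that $\sum_i a_i^2\le\Lambda^2$.

Let $Q$ be the law of the path when the signs are fair. In the *$\theta$-biased* source, $\xi_i=1$ has probability $e^{\theta a_i}/(2\cosh\theta a_i)$. The biased law has density
$$
\frac{e^{\theta Y}}{Z}\ \text{ with respect to } Q,\qquad\text{where } Z=\prod_i\cosh(\theta a_i)\le e^{\theta^2\Lambda^2/2}. \tag{1}
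$$

The gadgets are numbered $k=3,4,\dots$, and $s_0$ is the entry of the first one. Let $T$ be the total length of the gadgets before gadget $k$. For gadget $k$ we choose a stopping probability $p_k<1$ and a source with
$$
\Lambda\ge k(T+1). \tag{2}
$$
Suppressing the index $k$, put
$$
\beta=\sqrt{\ln k},\qquad \theta=\frac{\beta}{\Lambda},\qquad \alpha=\frac1{k\ln^2k},\qquad \rho(j)=\min\{1,\ \alpha Ze^{-\theta j}\}.
$$
The gadget has five stages.

1. A path of $L$ transitions with reward $+1$.
2. The $\theta$-biased source.
3. A chain of controlled states $q_0\to\dots\to q_{2L}$ with rewards $-1$. From $q_i$ the controller can leave along a separate path of $2L+1-i$ transitions with reward $0$. We then say that it *claims* $j=i-L$. The state remembers $j$ in stages 4 and 5.
4. One step with reward $0$. With probability $p_k$ the run *stops*, meaning that it enters an infinite path with rewards $0$.
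5. With probability $\rho(j)$, a *penalty path*: $T+2L+1$ rewards $-1$, followed by equally many rewards $+1$. Otherwise, a path of the same length with rewards $0$. Both lead to the entry of the next gadget.

The resulting MDP is elementary. After stage 3 the total reward is
$$
X_T+Y-j\ \le\ T+Y-j\ \le\ T+2L. \tag{3}
$$
So every claim $j>Y+T$ causes a dip, and so does every penalty path.

**Lemma 3.** *There is an almost surely winning strategy that uses only a reward counter.*

*Proof.* In stage 3, leave the chain when the total reward is $0$. By induction every gadget is entered with total reward $0$, the claim is $j=Y$, and dips occur only on penalty paths. By (1), the probability of a penalty in gadget $k$ is at most
$$
\mathcal E_Q\Big[\frac{e^{\theta Y}}{Z}\cdot\alpha Ze^{-\theta Y}\Big]=\frac1{k\ln^2k}.
$$
This is summable. By the Borel–Cantelli lemma, almost surely there are finitely many dips. ∎

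Now fix a $w$-Markov strategy $\sigma$. A *past* for gadget $k$ is a partial run, together with its modes, that has positive probability and ends at the entry of the $k$-th source. Given a past, we also write $Q$ for the law obtained by running $\sigma$ through stages 2 and 3 with fair signs.

**Lemma 4.** *Suppose there is $c>0$ such that $Q(|Y-j|\ge c\Lambda)\ge c$ for all large $k$ and every past for gadget $k$. Then $\mathcal P_{s_0,\sigma}(\mathit{TP})\le\sum_kp_k$.*

*Proof.* Fix a past. Below, how large $k$ must be does not depend on this past. Let $C=\sqrt{2/c}$ and
$$
A=\{|Y-j|\ge c\Lambda\ \text{ and }\ Y\ge-C\Lambda\}.
$$
Chebyshev's inequality gives $Q(A)\ge c/2$.

The reaction of $\sigma$ to a path does not depend on the probability of that path. So the true law of $(Y,j)$ has density $e^{\theta Y}/Z$ with respect to $Q$. On $A$ this density is at least $e^{-C\beta-\beta^2/2}$, which is at least $1/k$ for large $k$.

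Condition on not stopping in gadget $k$, an event independent of $(Y,j)$. Consider an outcome in $A$. If $j\ge Y+c\Lambda$, then for large $k$ there is a dip, by (2) and (3). If $j\le Y-c\Lambda$, then there is a dip with probability at least $\rho(j)$, and for large $k$
$$
\frac{e^{\theta Y}}Z\,\rho(j)=\min\Big\{\frac{e^{\theta Y}}Z,\ \alpha e^{\theta(Y-j)}\Big\}\ge\min\Big\{\frac1k,\ \frac{e^{c\sqrt{\ln k}}}{k\ln^2k}\Big\}=\frac1k .
$$
Hence the conditional probability of a dip in gadget $k$ is at least $Q(A)/k\ge c/(2k)$.

So for every large $k_0$, the probability of passing all gadgets $k\ge k_0$ without a dip or a stop is at most $\prod_{k\ge k_0}(1-c/(2k))=0$. Almost every run in $\mathit{TP}$ therefore stops, and stopping has probability at most $\sum_kp_k$. ∎

An *estimator with $m$ modes* for a source is a deterministic machine that starts in a fixed mode and has at most $m$ modes at each time. It updates its mode from the time, the old mode and the transition taken. Its output is a function of its last mode.

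Given a past and values for the remaining seeds, $\sigma$ is an estimator with output $j$. Since $T\le\Lambda\le L$, this estimator has at most
$$
\max_{L\le n\le3L}w(n) \tag{4}
$$
modes. It remains to find sources whose sums are hard to estimate.

### 3.2 Epsilon-optimal strategies

The *walk source* has one state at each time. In each of its $L$ steps it pays a fresh sign. Its spread is $\Lambda=\sqrt L$.

**Lemma 5.** *For every $\gamma<1/2$ there is $c>0$ such that, for all large $L$, the output $j$ of every estimator with at most $L^\gamma$ modes for the walk source satisfies $Q(|Y-j|\ge c\sqrt L)\ge c$.*

*Proof idea* (full proof in Appendix A). Suppose the mean square error is below $L/K$, for a large constant $K$. Then a typical window of length $K^i$ adds only $O(K^{i-1})$ to this error. This forces the mode to carry $\frac12\ln K-O(1)$ nats of information for each of about $\ln L/\ln K$ window lengths.

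Lemmas 3, 4 and 5 give the first lower bound.

**Theorem 6.** *There is an elementary MDP with an almost surely winning strategy for $\mathit{TP}$ in which the following holds. For every $\gamma<1/2$, every randomized $w$-Markov strategy with $w(n)=O(n^\gamma)$ satisfies $\mathit{TP}$ with probability $0$.*

*Proof.* Use walk sources long enough for (2), and let $p_k=0$. Lemma 3 gives the winning strategy.

Let $w(n)=O(n^\gamma)$ and choose $\gamma'\in(\gamma,1/2)$. For large $k$, the number (4) is at most $L^{\gamma'}$. So Lemma 5, used with $\gamma'$, applies to every past and every value of the remaining seeds. Averaging over the seeds gives the hypothesis of Lemma 4. Hence $\mathit{TP}$ has probability $0$. ∎

### 3.3 Optimal strategies

If $p_k>0$, then a claim that is much too high can lose the run at once. An almost surely winning strategy never makes such a claim, so its rounding errors cannot cancel. The next source forces frequent rounding by moving at many time scales at once.

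The *dyadic source* has a parameter $J\ge2$. It consists of $N=J^42^J$ *slots* of $J$ steps each. For each *scale* $i\in\{0,\dots,J-1\}$, divide the slots into consecutive *blocks* of $2^i$ slots, and give each block its own sign. Step $i$ of a slot pays the sign of the block of scale $i$ that contains this slot.

A sign is drawn when it is first paid. The state records the time and the signs that have been drawn but not yet paid for the last time. A block of scale $i$ has weight $2^i$, so the squared weights sum to $N(2^J-1)$. Thus
$$
L=J^52^J,\qquad\text{and we may take }\ \Lambda=J^22^J .
$$

**Lemma 7.** *Consider an estimator with at most $2^{J-1}$ modes for the dyadic source. If its output $j$ satisfies $j\le Y$ on every path, then $Q(Y-j>\Lambda/128)\ge1/4$.*

*Proof idea* (full proof in Appendix A). The most recently completed blocks of the $J$ scales encode a uniformly random $J$-bit number, which the state has forgotten. With probability at least $1/2$, the estimator confuses this number with a smaller one. The highest bit in which the two differ identifies a recent window in which the estimator fell behind. Summing over time gives the bound.

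**Theorem 8.** *There is an elementary MDP with an almost surely winning strategy for $\mathit{TP}$ in which no randomized $w$-Markov strategy with $w(n)=o(n/\log^5n)$ is almost surely winning.*

*Proof.* Use dyadic sources large enough for (2), and let $p_k=2^{-k}$. Lemma 3 gives the winning strategy.

Suppose that $\sigma$ is $w$-Markov and almost surely winning, with $w(n)=o(n/\log^5n)$. Since $L/\log_2^5L\le2^J$, the number (4) is at most $2^{J-1}$ for large $k$. Fix such a $k\ge256$ and a past.

By (3), a claim $j>Y+T$ leaves a negative total reward, and a stop makes it permanent. Such claims therefore have probability $0$. This also holds under $Q$, because the density in (1) is positive. The source has finitely many paths, each of positive probability. So for almost every value of the remaining seeds, $j-T\le Y$ holds on every path.

Apply Lemma 7 to the output $j-T$ and average over the seeds. By (2) we have $T\le\Lambda/256$, and hence
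$$
Q(Y-j\ge\Lambda/256)\ge1/4 .
$$
Lemma 4 now gives $\mathcal P_{s_0,\sigma}(\mathit{TP})\le\sum_{k\ge3}2^{-k}=1/4$, a contradiction. ∎

If the value may be less than $1$, a linear lower bound is much easier.

**Proposition 9.** *There is a finite MDP with rewards in $\{-1,0,1\}$ that has an optimal strategy for $\mathit{TP}$, but no optimal $w$-Markov strategy with $w(n)=o(n)$.*

*Proof.* The random state $s_0$ has three equally likely transitions: two loops with rewards $+1$ and $-1$, and a transition to a controlled state $t$. At $t$ the controller either enters a loop with reward $0$, or lets a fair coin choose between a loop with reward $+1$ and a loop with reward $-1$. All other rewards are $0$. A strategy is optimal exactly if, almost surely, it takes the first option when the total reward is non-negative and the second otherwise.

After $n$ loops at $s_0$ there are $n+1$ possible totals. Suppose that two of them, $x<x'$, both occur with the same mode with positive probability. Continue both by the same path to $t$, with total reward $-x'$. The strategy behaves identically in the two cases, but the totals are negative and zero, respectively. So an optimal strategy needs $w(n)\ge n+1$. ∎

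## 4 Upper bounds

In this section the MDP is countable and may be infinitely branching. Its rewards are bounded real numbers, and after scaling they lie in $[-1,1]$.

### 4.1 Staying above a threshold

For a state $s$ and a real number $x$, define
$$
V(s,x)=\sup_\sigma\ \mathcal P_{s,\sigma}(x+X_n\ge0\text{ for all }n\ge0).
$$
This is nondecreasing in $x$, and it is $0$ for $x<0$. Condition on the first step. If $s$ is random, then $V(s,x)$ is at most the expectation of $V(s',x+r(s,s'))$ over the successor $s'$. If $s$ is controlled, it is at most the supremum of these numbers.

The strategy will store an approximation of $x+X_n$. Where $V(s,\cdot)$ is flat, it can lower this approximation at little cost, and so build up a reserve against rounding errors. Where $V(s,\cdot)$ is steep, it rounds with the following lemma. There are few steep places, because $V$ is monotone and bounded.

**Lemma 10.** *Let $I$ be a set of $\ell$ consecutive integers, let $f:I\to[0,1]$ be nondecreasing, and let $\eta\in(0,1]$. There is a set $G\subseteq I$ of size $O(\eta^{-1/2}\log(2\ell))$, with an absolute implied constant, such that for every $y\in I$ some random point $z\in G$ satisfies*
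$$
\mathcal E z=y\qquad\text{and}\qquad\mathcal Ef(z)\ge f(y)+\frac{\mathcal E(z-y)^2}{\ell^2}-\eta .
$$

The proof is in Appendix B. The variance term will pay for the probability that rounding errors exhaust the reserve.

**Lemma 11.** *For every state $s$, real number $x$ and $\mu,\varepsilon>0$, there is a deterministic $w$-Markov strategy $\sigma$ from $s$ with $w(n)=O(\sqrt n\log^6n)$ and*
$$
\mathcal P_{s,\sigma}(x+X_n\ge-\mu\text{ for all }n)\ge V(s,x)-\varepsilon .
$$

*Proof.* We may assume $x\ge0$. Choose $k_0\ge1$ with
$$
2^{k_0}\ge x,\qquad 3\cdot2^{-k_0}\le\mu,\qquad\sum_{k\ge k_0}7/k^2\le\varepsilon .
$$
Divide time into *epochs* $k=k_0,k_0+1,\dots$, where epoch $k$ has $2^k$ steps. In epoch $k$ put
$$
u=4^{-k},\qquad\delta=k^{-3},\qquad\eta=2^{-k}k^{-2}.
$$
Round $x$ up to a multiple of $4^{-k_0}$, and round each reward up to a multiple of the unit $u$ of its epoch. Let $\tilde X_n$ be the rounded $x$ plus the first $n$ rounded rewards. The total increase is at most $4^{-k_0}+\sum_{k\ge k_0}2^{-k}\le\mu$. Therefore
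$$
\tilde X_n\le x+X_n+\mu,\qquad\text{and}\qquad\tilde X_n\le2^{k+1}\ \text{ throughout epoch }k. \tag{5}
$$

**The strategy.** We first allow randomized updates. The strategy stores a *counter* $z$, initially $\tilde X_0$, and a *level* $\lambda\in\{u,2u,4u,\dots\}$. At the start of each epoch it sets $\lambda:=u$. A step in epoch $k$ from a state $t$ has four parts.

1. *Move.* If $t$ is controlled, choose a successor $t'$ with $V(t',z+r(t,t'))\ge V(t,z)-\eta$. Otherwise observe the successor $t'$. Let $y$ be $z$ plus the rounded reward.
2. *Save.* While $0\le y\le2^{k+1}$ and $V(t',y)-V(t',y-2\lambda)\le\delta$, replace $(y,\lambda)$ by $(y-2\lambda,2\lambda)$.
3. *Check.* If $y\notin[0,2^{k+1}]$, then *resign*: enter a special mode and make fixed arbitrary choices forever.
4. *Round.* Let $q$ be the integer with $y\in[q\lambda,(q+1)\lambda)$. Apply Lemma 10, scaled by $u$, to $V(t',\cdot)$ on the $\lambda/u$ multiples of $u$ in this interval. The resulting random point is the new $z$.

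After $i$ savings in epoch $k$ the level is $2^{i-2k}$. A saving that raises the level above $2^{k+1}$ makes $y$ negative. So there are at most $3k+2$ savings in epoch $k$, and at most $3k+2$ levels occur in part 4.

**The number of modes.** Fix $k$, $t'$ and $\lambda$. Part 4 is reached only if $V(t',y)-V(t',y-2\lambda)>\delta$. This implies
$$
V(t',(q+1)\lambda)-V(t',(q-2)\lambda)>\delta .
$$
The left sides sum to at most $3$ over all integers $q$. So at most $3k^3$ values of $q$ can occur. Since $\lambda/u\le2^{3k+1}$, each of them contributes $O(2^{k/2}k^2)$ possible values of $z$.

Hence, given the time and the state, the pair $(z,\lambda)$ belongs to a fixed list of length $O(2^{k/2}k^6)$. The mode is its position in this list. In an epoch $k>k_0$ we have $n\ge2^{k-1}$, so $w(n)=O(\sqrt n\log^6n)$.

**The loss in value.** Let $W_n=V(s_n,z_n)$ until the strategy resigns, where $z_n$ is the counter after $n$ steps. After a resignation with $y<0$ put $W_n=0$. After one with $y>2^{k+1}$ put $W_n=1$. In both cases the assigned number is at least $V(t',y)$.

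Let $e_n=z-y$ be the error made in part 4 of step $n$, and let $\lambda_n$ be the level used there. Put
$$
\kappa=\mathcal E\sum_ne_n^2/\lambda_n^2,
$$
where the sum ranges over the steps that reach part 4.

In conditional expectation, part 1 lowers the value by at most $\eta$. Each saving lowers it by at most $\delta$. By Lemma 10, part 4 raises it by at least the conditional expectation of $e_n^2/\lambda_n^2$, minus $\eta$. The losses in epoch $k$ add up to at most $2\cdot2^k\eta+(3k+2)\delta\le7/k^2$. It follows that
$$
\liminf_n\mathcal EW_n\ge V(s,x)+\kappa-\varepsilon .
$$
In particular, $\kappa$ is finite. Let $A$ be the event that the strategy never resigns with $y<0$. We always have $W_n\le1$, and outside $A$ eventually $W_n=0$. Hence
$$
\mathcal P(A)\ge V(s,x)+\kappa-\varepsilon. \tag{6}
$$

**The risk of overestimating.** For each pair $(k,\lambda)$, the partial sums of the errors made in epoch $k$ at level $\lambda$ form a martingale. This is because the level is determined before the rounding, and the rounding is unbiased. Let $F$ be the event that, for some $(k,\lambda)$, one of these partial sums is at least $\lambda$. Apply Doob's maximal inequality to the square of each martingale, and sum over $(k,\lambda)$. This gives
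$$
\mathcal P(F)\le\kappa. \tag{7}
$$

Let $d$ be the current counter ($z$, or $y$ during a step) minus the current value of $\tilde X$. It is a multiple of $u$, it is initially $0$, and it changes only through savings and roundings. We claim that outside $F$ we always have $d\le0$.

Suppose this holds until some level $\lambda$ begins. At that moment $d\le u-\lambda$, because either a new epoch has begun and $\lambda=u$, or a saving has just subtracted $\lambda$. Outside $F$, the partial sums of the errors at this level are multiples of $u$ smaller than $\lambda$. They are thus at most $\lambda-u$, and $d\le0$ holds throughout the level. The claim follows by induction.

By the claim and (5), there is no resignation with $y>2^{k+1}$ outside $F$. So on $A\setminus F$ the strategy never resigns, and for all $n$
$$
0\le z_n\le\tilde X_n\le x+X_n+\mu .
$$
By (6) and (7), $\mathcal P(A\setminus F)\ge V(s,x)-\varepsilon$.

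**Removing the randomization.** The success probability is an average over the seeds. Some fixed sequence of seeds therefore does at least as well. The bound on the number of modes holds for every such sequence. ∎

### 4.2 The total payoff objective

Lemma 11 needs a margin $\mu>0$, whereas a winning run may have $\liminf X_n=0$. We show that, up to a small loss, the controller either acquires a margin or can read its total reward from the time and the state.

**Theorem 12.** *In every countable MDP with bounded real rewards and for every $\varepsilon>0$, there is a deterministic $\varepsilon$-optimal $w$-Markov strategy for $\mathit{TP}$ with $w(n)=O(\sqrt n\log^6n)$. The implied constant may depend on the MDP, its initial state and $\varepsilon$.*

*Proof.* Let $\sigma$ be an $\varepsilon$-optimal strategy from Theorem 1. Under $\sigma$, the triples $v_n=(n,s_n,X_n)$ form a Markov chain. Call a triple *good* if it is reached with positive probability and the conditional probability of $\mathit{TP}$ from it exceeds $1-\varepsilon$. Call a good triple $(n,s,x)$ *slack* if $(n,s,x')$ is good for some $x'<x$. For each $(n,s)$ there is at most one $x$ for which $(n,s,x)$ is good but not slack. Denote it by $x^*(n,s)$ when it exists.

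By Lévy's zero-one law, almost every run in $\mathit{TP}$ eventually visits only good triples. So there is $N$ with
$$
\mathcal P_\sigma(\mathit{TP},\text{ and }v_n\text{ is good for all }n\ge N)\ge\mathrm{val}-2\varepsilon .
$$

Let $\sigma'$ follow $\sigma$ until the first time $n\ge N$ at which the triple $(n,s,x)$ is slack. At that time it *switches*: it fixes a good triple $(n,s,x')$ with $x'<x$, and continues as $\sigma$ would from there. From then on the true total exceeds the simulated one by $x-x'$. So after a switch, $\liminf X_n>0$ holds with conditional probability at least $1-\varepsilon$.

Let $A$ be the event that there is no switch, $\mathit{TP}$ holds, and $v_n$ is good for all $n\ge N$. Let $B$ be the event that there is a switch and $\liminf X_n>0$. The two strategies agree until the switch, so
$$
\mathcal P_{\sigma'}(A)+\mathcal P_{\sigma'}(B)\ge\mathrm{val}-3\varepsilon .
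$$
By continuity of measure, there are $N'\ge N$ and $\mu>0$ such that the event
$$
B'=\{\text{there is a switch by time }N',\text{ and }X_n\ge\mu\text{ for all }n\ge N'\}
$$
has probability at least $\mathcal P_{\sigma'}(B)-\varepsilon$. Choose a finite set $\mathcal H$ of partial runs of length $N'$, each of positive probability under $\sigma'$, with total probability at least $1-\varepsilon$.

Our strategy follows $\sigma'$ for $N'$ steps, as long as the partial run is a prefix of a member of $\mathcal H$. Otherwise it resigns. This takes finitely many modes. After $h\in\mathcal H$ it remembers $h$ and continues in one of two ways.

- *A switch has occurred in $h$.* Use Lemma 11 with the state $s_{N'}$ and $x=X_{N'}-\mu$. This keeps the total reward non-negative from time $N'$ on with probability at least $V(s_{N'},X_{N'}-\mu)-\varepsilon\ge\mathcal P_{\sigma'}(B'\mid h)-\varepsilon$.
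- *No switch has occurred in $h$.* At time $n$ in state $s$, play as $\sigma$ does at $(n,s,x^*(n,s))$, and make a fixed arbitrary choice if this is undefined. On $A$ we have $X_n=x^*(n,s_n)$ for all $n\ge N$. So this rule agrees with $\sigma'$ along the runs in $A$, and wins with probability at least $\mathcal P_{\sigma'}(A\mid h)$.

In both cases $\mathit{TP}$ has conditional probability at least $\mathcal P_{\sigma'}(A\cup B'\mid h)-\varepsilon$. The strategy therefore attains at least $\mathcal P_{\sigma'}(A)+\mathcal P_{\sigma'}(B')-2\varepsilon\ge\mathrm{val}-6\varepsilon$. It is deterministic and uses $|\mathcal H|\cdot O(\sqrt n\log^6n)$ modes. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. ∎

## 5 Conclusion and Outlook

For lim inf total payoff with bounded integer rewards, the memory needed beyond a step counter has growth exponent $1/2$ for $\varepsilon$-optimal play and $1$ for almost sure winning. The gap occurs within a single MDP. In the MDP of Theorem 8, every winning probability below $1$ can be reached with $O(\sqrt n\log^6n)$ modes, while probability $1$ cannot be reached with $o(n/\log^5n)$ modes.

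The lower-order factors remain open: a factor $n^{o(1)}$ for $\varepsilon$-optimal strategies, and a factor $\log^5n$ for almost sure winning. Our upper bound uses a step counter, whereas in finitely branching MDPs the reward counter strategies of [6] need none. We have not determined the cost of dropping the step counter, nor the growth rate for almost sure winning with real rewards.

## A Missing proofs from Section 3

All probabilities and expectations in this appendix refer to $Q$.

### Proof of Lemma 5

Choose an integer $K>210$ with $\frac12(1-\ln210/\ln K)>\gamma$. Let $M_t$ be the mode after $t$ steps, and put
$$
Y_t=\xi_1+\dots+\xi_t,\qquad\hat Y_t=\mathcal E[Y_t\mid M_t],\qquad D_t=Y_t-\hat Y_t,\qquad v_t=\mathcal ED_t^2 .
$$
For $u<t$, the difference $D_t-D_u$ is a function of $M_u$ and $\xi_{u+1},\dots,\xi_t$. Conditionally on these variables, $D_u$ has mean $0$. Therefore
$$
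v_t-v_u=\mathcal E(D_t-D_u)^2\ge0. \tag{8}
$$

**The mean square error.** We show that $v_L\ge L/K$ for large $L$. Suppose that $v_L<L/K$, and let $m$ be the largest integer with $K^m\le L/2$.

Fix an integer $t\in(L/2,L]$. For $0\le i\le m$, let $F_i=(\xi_1,\dots,\xi_{t-K^i})$. For $1\le i\le m$, let $U_i=Y_{t-K^{i-1}}-Y_{t-K^i}$. Then $F_{i-1}$ determines $(F_i,U_i)$, and $U_i$ is independent of $F_i$. Writing $H$ for entropy in nats, we get
$$
\begin{aligned}
\gamma\ln L\ge H(M_t)&\ge\sum_{i=1}^m\big(H(M_t\mid F_i)-H(M_t\mid F_{i-1})\big)\\
&\ge\sum_{i=1}^mI(M_t;U_i\mid F_i)=\sum_{i=1}^m\big(H(U_i)-H(U_i\mid M_t,F_i)\big).
\end{aligned} \tag{9}
$$

A sum of $a$ fair signs takes each value with probability at most $a^{-1/2}$. Since $U_i$ is a sum of at least $K^i/2$ signs, $H(U_i)\ge\frac12\ln(K^i/2)$.

The number $\hat Y_t-\hat Y_{t-K^i}$ is a function of $(M_t,F_i)$. As an estimate of $U_i$ it has the error
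$$
U_i-(\hat Y_t-\hat Y_{t-K^i})=(D_t-D_{t-K^i})-(Y_t-Y_{t-K^{i-1}}).
$$
By (8), the second moment $q_i(t)$ of this error is at most $2(v_t-v_{t-K^i})+2K^{i-1}$. Moreover,
$$
H(U_i\mid M_t,F_i)\le\tfrac12\ln\big(2\pi e\,(q_i(t)+\tfrac1{12})\big).
$$
To see this, add an independent uniform variable on $(-\frac12,\frac12)$ to the integer $U_i$, which turns entropy into differential entropy. Then subtract the estimate, drop the conditioning, and use that the Gaussian maximizes entropy for a given second moment.

Now average over $t$, which takes at least $L/2$ values. Each increment of the nondecreasing sequence $v$ lies in at most $K^i$ of the windows $(t-K^i,t]$. So
$$
\sum_t(v_t-v_{t-K^i})\le K^iv_L<K^{i-1}L,
$$
and the average of $q_i(t)$ is at most $6K^{i-1}$. Since $2\pi e(6+\frac1{12})<105$, Jensen's inequality bounds the average of $H(U_i\mid M_t,F_i)$ by $\frac12\ln(105K^{i-1})$. Hence (9) yields
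$$
\gamma\ln L\ge\frac m2\ln\frac K{210}.
$$
As $m=\ln L/\ln K-O(1)$, this contradicts the choice of $K$ for large $L$.

**From mean square to probability.** Given $M_L$, let $Y'$ be a conditionally independent copy of $Y=Y_L$. Then $\mathcal E(Y-Y')^2=2v_L\ge2L/K$ and $\mathcal E(Y-Y')^4\le16\,\mathcal EY^4\le48L^2$. The Paley–Zygmund inequality, applied to $(Y-Y')^2$, gives
$$
Q\big(|Y-Y'|\ge\sqrt{L/K}\big)\ge\frac14\cdot\frac{(2L/K)^2}{48L^2}=\frac1{48K^2}.
$$
On this event, $Y$ or $Y'$ is at distance at least $\frac12\sqrt{L/K}$ from $j$. Since $j$ is a function of $M_L$, the pairs $(Y,j)$ and $(Y',j)$ have the same law. The lemma follows with $c=1/(96K^2)$. ∎

### Proof of Lemma 7

In this proof, time is measured in slots. The *configuration* at time $t$ consists of the state of the source and the mode of the estimator. Let $Y_t$ be the reward of the first $t$ slots. Let $z_t$ be the least value of $Y_t$ over all paths that have the same configuration at time $t$. Call $D_t=Y_t-z_t\ge0$ the *deficit*.

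**Deficits never shrink.** Replace the first $u$ slots of a path by a prefix with the same configuration and reward $z_u$. The result is again a path. It has the same later configurations and the same output, and its later totals are lower by $D_u$. Hence $z_t\le Y_t-D_u$ for all $t\ge u$. Taking $u=N$ and using the hypothesis on the output, we also get $j\le Y-D_N$. Thus on every path
$$
0=D_0\le D_1\le\dots\le D_N\le Y-j. \tag{10}
$$

**Each time is likely to be costly.** Consider the times $t$ with $2^J\le t\le N$. There are at least $N/2$ of them. Call $t$ *costly* for a path if some scale $i$ satisfies
$$
D_t-D_{t-2^{i+1}}>\frac{2^{i+1}}{8J}. \tag{11}
$$
We show that each such $t$ is costly with probability at least $3/8$.

Let $B_i$ be the last block of scale $i$ that is complete at time $t$. It consists of the slots $u_i+1,\dots,u_i+2^i$, where $u_i=(\lfloor t/2^i\rfloor-1)2^i$. We have
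$$
u_0\ge u_1\ge\dots\ge u_{J-1}\qquad\text{and}\qquad u_i>t-2^{i+1}.
$$
Fix the signs of all other blocks. Write the sign of $B_i$ as $2b_i-1$ with $b_i\in\{0,1\}$, and put $b=\sum_ib_i2^i$. Then $b$ is uniform on $\{0,\dots,2^J-1\}$, and $Y_t$ is a constant plus $2b$.

The state at time $t$ does not depend on $b$, and there are at most $2^{J-1}$ modes. So for at least half of the values $b$, some $b'<b$ gives the same configuration at time $t$. Take such a pair, and let $i$ be the highest bit in which they differ.

The two paths agree in the first $u_i$ slots, so they have the same $D_{u_i}$. They also have the same $z_t$. Using (10) for the path $b'$, we obtain
$$
\begin{aligned}
D_t(b)-D_{u_i}(b)&=D_t(b')-D_{u_i}(b')+2(b-b')\\
&\ge2(b-b')\ge2\big(1+(b\bmod2^i)\big).
\end{aligned}
$$
For each fixed $i$, the probability that $1+(b\bmod2^i)\le2^i/(8J)$ is at most $1/(8J)$. The probability that this happens for some $i$ is therefore at most $1/8$. So with probability at least $1/2-1/8=3/8$, some scale $i$ has $D_t-D_{u_i}>2^{i+1}/(8J)$. By (10) and $u_i>t-2^{i+1}$, this implies (11).

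**Summing over time.** On every path, (10) gives $\sum_t(D_t-D_{t-2^{i+1}})\le2^{i+1}D_N$. So each scale makes at most $8JD_N$ times costly, and there are at most $8J^2D_N$ costly times in all.

If $D_N\le N/(128J^2)=\Lambda/128$, then at most $N/16$ times are costly. This is a fraction of at most $1/8$ of the times considered. The expected fraction is at least $3/8$, so $Q(D_N>\Lambda/128)\ge1/4$. The lemma follows from (10). ∎

## B Missing proofs from Section 4

### Proof of Lemma 10

The case $\ell=1$ is trivial. Assume $I=\{0,\dots,\ell-1\}$ with $\ell\ge2$, and put
$$
g(y)=f(y)+\frac{3y}\ell-\frac{y^2}{\ell^2}.
$$
If $\mathcal Ez=y$, then
$$
\mathcal Eg(z)-g(y)=\mathcal Ef(z)-f(y)-\frac{\mathcal E(z-y)^2}{\ell^2}.
$$
So it suffices to achieve $\mathcal Ez=y$ and $\mathcal Eg(z)\ge g(y)-\eta$.

The increments $g(y+1)-g(y)$ lie in $[1/\ell,3]$, and $g(\ell-1)-g(0)\le3$. Let $\hat g$ be the least concave majorant of $g$ on the real interval $[0,\ell-1]$. Its graph is a polygonal line whose slopes decrease and lie in $[1/\ell,3]$. Its vertices are at points of $I$ where $\hat g=g$.

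Let $K=\lceil\eta^{-1/2}\rceil$. The set $G$ consists of the following vertices:

- the endpoints $0$ and $\ell-1$;
- both ends of each edge along which $\lfloor K\hat g\rfloor$ changes;
- each vertex at which $\lfloor\log_{1+1/K}(\text{slope})\rfloor$ changes.

Both rounded quantities are monotone. So the second item contributes $O(K)$ points, and the third contributes $O(K\log(2\ell))$ points.

Given $y\in I$, choose consecutive points $a<b$ of $G$ with $a\le y\le b$. Let $z\in\{a,b\}$ have mean $y$. Then $\mathcal Eg(z)$ is the height at $y$ of the chord of $\hat g$ from $a$ to $b$.

If $a$ and $b$ are joined by a single edge, this height is $\hat g(y)\ge g(y)$. Otherwise $\hat g(b)-\hat g(a)<1/K$, and all slopes between $a$ and $b$ lie in $[p,(1+1/K)p]$ for some $p>0$. In that case
$$
\hat g(y)\le\hat g(a)+(1+1/K)\,p\,(y-a)\qquad\text{and}\qquad\mathcal Eg(z)\ge\hat g(a)+p\,(y-a).
$$
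Therefore
$$
g(y)-\mathcal Eg(z)\le\frac{p\,(b-a)}K\le\frac{\hat g(b)-\hat g(a)}K<\frac1{K^2}\le\eta .\qquad∎
$$
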